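\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lra}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Coin}{\boldsymbol{Coin}}
\newcommand{\Bit}{\boldsymbol{Bit}}
\newcommand{\Digit}{\boldsymbol{Digit}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Score}{\mathit{Score}}
\DeclareMathOperator{\val}{val}

\title{{\sc DValue} is EXP-complete for read-once Boolean games}
\author{Claude}
\date{Autonomous unpublished manuscript}

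\begin{document}

\maketitle

\begin{abstract}
We prove that it is EXP-complete to decide whether a two player, zero-sum Boolean game has value at least $1/2$, even if the goal is a formula over $\neg,\wedge,\vee,\lra$ that mentions no variable twice. The proof turns an arbitrary circuit game into a product of independent games, each with boundedly many strategies. It also shows that it is EXP-complete to decide whether the value of a Kronecker product of $6\times4$ rational matrices reaches a given threshold.
\end{abstract}

\section{Preliminaries}

We ask whether the value of a Boolean game is still hard to find when no two parts of its goal share a variable.

\begin{definition}
A (two player, zero-sum) \emph{Boolean game} is given by disjoint sets of variables $\Phi_1,\Phi_2$ and a goal formula built from them with $\neg,\wedge,\vee,\lra$. The players simultaneously assign their own variables, and Player One wins just if the goal is true. The game is \emph{read-once} if no variable occurs in the goal more than once. In a \emph{circuit game} the goal is a Boolean circuit.
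\end{definition}

We write $\val(G)$ for the probability that Player One wins $G$ under optimal mixed play. More generally, if $f$ is a real function of the players' choices, $\val(f)$ is the value of the game in which Player Two pays $f$ to Player One. Note that $|\val(f)-\val(g)|\leq\max|f-g|$. All rationals are written in binary.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{{\sc Read-once DValue}}\\
\hline
Input: & A read-once game $G$ and a rational $v$.\\
Output: & Whether $\val(G)\geq v$.
\end{tabular}
\end{center}

Without the restriction, the problem was shown to be EXP-complete for circuit games by Feigenbaum, Koller and Shor \cite{FKS}, and for Boolean games by Ianovski \cite{Ian14}. Approximating the value of a circuit game to inverse polynomial additive error is complete for promise-$S_2^p$ \cite{FIKU}. To our knowledge the read-once case has not been considered.

The question is suggested by the construction in \cite{Ian14}, which has two ingredients. One is a collection of tests that read the same variables again and again in order to check a Turing machine. The other is a supply of subgames $\mathfrak G(v)$ of prescribed value, played on disjoint variables, each of which simply stands in for its value (see also \cite[Section~3.2]{Ian16}). It looks as though all the difficulty comes from the first ingredient. Indeed, the conjunction and disjunction of disjoint games with values $v,w$ have values $vw$ and $v+w-vw$. A read-once game is made of nothing but disjoint subgames, so one might hope to evaluate it from the leaves up.

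Theorem~\ref{thm:main} shows that, on the contrary, read-once games are as hard as any. Apart from standard facts such as linear programming duality, the one result we take from elsewhere is the theorem of Feige and Kilian \cite{FK} stated in Section~\ref{sec:gap}.

\subsection{Where reading once helps}

The restriction does dispose of several neighbouring problems.

\begin{proposition}\label{prop:easy}
For a read-once game it can be decided in polynomial time whether the value is $1$, and whether it is $0$. The value itself can be computed in polynomial time if the goal does not use $\lra$, or uses neither $\wedge$ nor $\vee$.
\end{proposition}
\begin{proof}
Say that a player \emph{forces} a formula to a truth value if some assignment to that player's variables yields this value whatever the opponent does. Suppose $\varphi$ and $\psi$ share no variables. A player forces $\varphi\wedge\psi$ to be true just if he forces both to be true, and to be false just if he forces one of them to be false. Disjunction is dual. He forces $\varphi\lra\psi$ to be true (false) just if he forces $\varphi$ and $\psi$ to equal (different) values. So forcing can be computed from the leaves up. The value is $1$ just if Player One forces the goal to be true, and $0$ just if Player Two forces it to be false.

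If $\lra$ is absent, push the negations to the leaves. It is then dominant for Player One to make his literals true and for Player Two to make hers false. If $\wedge$ and $\vee$ are absent, the goal is a parity condition. The value is $1/2$ if both players' variables occur in it, and otherwise the player whose variables occur wins.
\end{proof}

\subsection{Arithmetic with coins}

It is easier to design payoffs than formulae. From now on we identify true with $1$ and false with $-1$.

\begin{definition}
A \emph{term} is an expression built from variables and rational constants with binary $+$ and $\times$, in which no variable occurs twice. Each variable belongs to one of the players.
\end{definition}

When we speak of a \emph{bit} $z\in\{0,1\}$ inside a term, $z$ and $1-z$ abbreviate $(1+p)/2$ and $(1-p)/2$ for a variable $p$.

\begin{lemma}\label{lem:translate}
Given a term $f$ and a rational $\eta>0$, one can compute in polynomial time a read-once game $G$ and a rational $\kappa>0$ such that
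$$\left|\frac{2\val(G)-1}{\kappa}-\val(f)\right|\leq\eta.$$
If the goal may also use the ternary majority connective, the left side can be made $0$.
\end{lemma}
\begin{proof}
For the moment allow leaves $\Coin(c)$, which are independent random truth values with mean $c\in[-1,1]$. The \emph{bias} of a formula is its mean over the coins, as a function of the variables. If $\varphi_1,\varphi_2$ have biases $\beta_1,\beta_2$ and share no coins, then
\begin{align*}
\varphi_1\lra\varphi_2&\quad\text{has bias}\quad\beta_1\beta_2,\\
(\varphi_1\wedge\varphi_2)\vee\Coin(-1/3)&\quad\text{has bias}\quad(\beta_1+\beta_2+\beta_1\beta_2)/3.
\end{align*}
So we can multiply biases, and we can very nearly add small ones.

Let $f$ have $\ell$ leaves, let the integer $M\geq3$ bound its constants in absolute value, and put $\theta=\min\{1/M,\ \eta/(2\ell M^\ell)\}$. We give each subterm a formula $\varphi$ and a scale $\kappa\in(0,\theta]$ as follows.
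\begin{itemize}
\item A variable $p$ gets $p\lra\Coin(\theta)$, and a constant $c$ gets $\Coin(\theta c)$. In both cases the scale is $\theta$.
\item A product $g_1g_2$ gets $\varphi_1\lra\varphi_2$, with scale $\kappa_1\kappa_2$.
\item A sum $g_1+g_2$ gets scale $\kappa_1\kappa_2/3$ and the formula
$$\big((\varphi_1\lra\Coin(\kappa_2))\wedge(\varphi_2\lra\Coin(\kappa_1))\big)\vee\Coin(-1/3).$$
\end{itemize}
For a subterm $g$, let $\tilde g$ be the bias of its formula divided by its scale. Then $\tilde g=g$ at a leaf, $\tilde g=\tilde g_1\tilde g_2$ at a product, and $\tilde g=\tilde g_1+\tilde g_2+\kappa_1\kappa_2\tilde g_1\tilde g_2$ at a sum. As $\kappa_1\kappa_2\leq\theta\leq1/3$, induction shows that if $g$ has $j$ leaves then
$$|g|,|\tilde g|\leq M^j\qquad\text{and}\qquad|g-\tilde g|\leq(j-1)\theta M^j.$$
In particular $|f-\tilde f|\leq\eta/2$. Let $\kappa$ be the scale of $f$. Every scale has the form $\theta^j3^{-i}$ with $i,j\leq\ell$, and so has polynomial length.

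It remains to remove the coins, of which there are fewer than $4\ell$. Take the least $k\geq1$ with $8\ell2^{-k}\leq\kappa\eta/2$. Move the probability of each coin being true by at most $2^{-k}$, to an odd multiple of $2^{-k}$ in $(0,1)$. This changes the bias of the whole formula by at most $\kappa\eta/2$. A rounded coin is a read-once formula in $k$ fair coins, because conjunction and disjunction with a fair coin send a probability $\pi$ to $\pi/2$ and $(1+\pi)/2$.

Finally, replace each fair coin with matching pennies, $p\lra q$, for fresh $p\in\Phi_1$ and $q\in\Phi_2$. A player who sets the fresh variables uniformly, and independently of the rest of his play, turns these subformulae into independent fair coins against any pure strategy of the opponent. So each player can guarantee what he could with real coins, and the value is unchanged.

If majority is available, take instead a dyadic $\theta\in(0,1/M)$ such that $\theta c$ is dyadic for every constant $c$ of $f$. Translate a sum as the majority of $\varphi_1\lra\Coin(\kappa_2)$, $\varphi_2\lra\Coin(\kappa_1)$ and $\Coin(0)$, with scale $\kappa_1\kappa_2/2$. The bias of this formula is the average of the biases of its first two arguments, so $\tilde f=f$. All coins are dyadic, and no rounding is needed.
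\end{proof}

\subsection{Two payoffs in one term}

Let $s,s'$ belong to Player One and $t,t'$ to Player Two. The terms $s$ and $2s+t$ both have value $1$, and so do their negatives. Yet $ss'$ has value $1$, whereas $(2s+t)(2s'+t')$ has value $3$: Player One should play a random $s=s'$, and Player Two a random $t=-t'$. We will use this kind of correlation to have a single term evaluated twice.

\begin{definition}
Suppose the players have some \emph{ordinary} choices to make, and in addition control variables called \emph{signs}: $s=(s_i)$ for Player One and $t=(t_i)$ for Player Two. A \emph{weight} is a non-negative function of the ordinary choices. A \emph{signed expression} $f(s,t)$ is built from signs by sums, products and multiplication by weights, with no sign used twice. Its two \emph{readings} are
$$U_f=f(\mathbf1,\mathbf0),\qquad V_f=f(\mathbf0,\mathbf1).$$
A \emph{signed term} is a signed expression that is also a term.
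\end{definition}

The readings are functions of the ordinary choices alone. The readings of a product are the products of the readings.

\begin{lemma}\label{lem:signs}
For every signed expression $f$ we have $\val(f)=\val(U_f-V_f)$.
\end{lemma}
\begin{proof}
We claim that for $e=\pm1$ there is a distribution $\sigma^e$ on Player One's signs such that, for all $t$ and all ordinary choices,
$$\EE_{s\sim\sigma^e}f(s,t)=eU_f+f(\mathbf0,t).$$
If $f=s_i$, set $s_i=e$. If $f=t_i$ there is nothing to choose. Multiplication by a weight preserves the identity. For a sum, use the distributions $\sigma^e$ of the two summands independently. For a product $f_1f_2$, draw $e_1=\pm1$ uniformly, put $e_2=ee_1$, and then use $\sigma^{e_1}$ in $f_1$ and $\sigma^{e_2}$ in $f_2$ independently. Since $e_1$ and $e_2$ have mean $0$ and product $e$,
$$\EE\big(e_1U_{f_1}+f_1(\mathbf0,t)\big)\big(e_2U_{f_2}+f_2(\mathbf0,t)\big)=eU_{f_1}U_{f_2}+f_1(\mathbf0,t)f_2(\mathbf0,t),$$
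which proves the claim.

As a polynomial in $t$, $f(\mathbf0,t)$ has non-negative coefficients, so $f(\mathbf0,t)\geq-V_f$. Thus Player One guarantees $\val(U_f-V_f)$ by making his ordinary choices optimally for $U_f-V_f$ and, independently, drawing his signs from $\sigma^1$. In the same way, with $e=-1$, Player Two can make the expectation over her signs equal to $f(s,\mathbf0)-V_f\leq U_f-V_f$.
\end{proof}

An ordinary variable that occurs once in $f$ may occur in both readings. We need two shorthands that make use of this.

\begin{lemma}\label{lem:bit}
Let $\lambda,\mu$ be positive rationals, both at least $1$ or both at most $1$. There is a signed term $\Bit(\lambda,\mu)$ in which Player One chooses a bit $z$, and whose readings are $U=\lambda^z$ and $V=\mu^z$.
\end{lemma}
\begin{proof}
In the two cases take, respectively,
\begin{gather*}
s_0+t_0+z\big((\lambda-1)s_1+(\mu-1)t_1\big),\\
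\lambda s_0+\mu t_0+(1-z)\big((1-\lambda)s_1+(1-\mu)t_1\big).\qedhere
\end{gather*}
\end{proof}

\begin{lemma}\label{lem:digit}
Let $h\in(0,1/2)$ and $\eps\in(0,1)$ be rational. There is a signed term $\Digit(h,\eps)$ in which Player One chooses $d\in\{0,1,2\}$ and Player Two chooses $y=\pm1$, and whose readings are
$$U=\frac{1+\eps hdy}{1-dh},\qquad V=\frac{1+\eps hy}{(1-dh)^2}.$$
\end{lemma}
\begin{proof}
Player One names $d=x_1(1+x_2)$ with two bits. Put $R(d)=1/(1-dh)$. For $i=1,2$ let $a_i=R(i)-R(i-1)$ and $b_i=R(i)^2-R(i-1)^2$, all of which are positive. The term is $s_0+g_1g_2$, where
\begin{align*}
g_1&=t_0+x_1\big(a_1s_1+b_1t_1+x_2(a_2s_2+b_2t_2)\big),\\
g_2&=(1+\eps y)(s_3+ht_3)+(1-h)t_4.
\end{align*}
The readings of $g_1$ are $R(d)-1$ and $R(d)^2$. Those of $g_2$ are $1+\eps y$ and $1+\eps hy$. This gives $V$ at once. As $R(d)-1=dhR(d)$, it also gives
$$U=1+(R(d)-1)(1+\eps y)=R(d)(1+\eps hdy).\qedhere$$
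\end{proof}

\subsection{Policing Player One}

With these shorthands we can make one reading close to $2X$ and the other close to $X^2$, where $X$ is a product of numbers chosen by Player One. Since $2X-X^2=1-(X-1)^2$, he will want to have $X=1$. This one equation can express any condition checked by a circuit. The encoding by primes is the one familiar from the NP-completeness of {\sc Subset Product} \cite{GJ}.

For the rest of the paper, $h_k=8^{-k}$.

\begin{lemma}\label{lem:legal}
Given a circuit recognising a set $\Lambda\subseteq\{0,1,2\}^m\times\{0,1\}^{m+1}$, where $m\geq1$, one can compute in polynomial time $N\geq m+1$ and positive rationals $\rho_0,\dots,\rho_N$ with the following property. Put
$$X(d,z)=\rho_0\prod_{i=1}^N\rho_i^{z_i}\prod_{k=1}^m\frac1{1-d_kh_k}.$$
Then $(d,g)\in\Lambda$ if and only if $g$ is a prefix of some $z\in\{0,1\}^N$ with $X(d,z)=1$.
\end{lemma}
\begin{proof}
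After $g$, the string $z$ holds two bits $z_k',z_k''$ for each $k\leq m$. Build a circuit of NAND gates which checks that $z_k',z_k''$ are never both $1$, and that $(d',g)\in\Lambda$, where $d_k'=z_k'+2z_k''$. For each gate, give $z$ a bit $c$ for its output and a spare bit $e$. If the inputs of the gate are the bits $a$ and $b$, then the equation $a+b+2c-e-2=0$ can be satisfied by a choice of $e$ just if $c$ is correct. Add an equation saying that the output of the circuit is $1$, and write the equations as $\ell_j(z)=0$ for $1\leq j\leq J$.

Choose distinct primes $p_1,\dots,p_J$ that do not divide the even number $\prod_k(8^k-1)(8^k-2)$. They can be found among the first $J+3m(m+1)$ primes. Let
$$X(d,z)=\prod_{j=1}^Jp_j^{\ell_j(z)}\prod_{k=1}^m\frac{(1-h_k)^{z_k'}(1-2h_k)^{z_k''}}{1-d_kh_k}.$$
This has the required form because the $\ell_j$ are affine with integer coefficients. If $(d,g)\in\Lambda$, then taking $d'=d$ and filling in the gates correctly gives $X=1$.

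Conversely, let $X=1$. The exponent of $p_j$ in $X$ is $\ell_j(z)$, so all the equations hold. Hence $(d',g)\in\Lambda$ and $\prod_k(1-d_kh_k)=\prod_k(1-d_k'h_k)$. Suppose that $d$ and $d'$ first differ at $k$, and by symmetry that $d_k<d_k'$. Then
$$\prod_{i\geq k}(1-d_ih_i)\geq1-d_kh_k-\tfrac27h_k>1-d_k'h_k\geq\prod_{i\geq k}(1-d_i'h_i),$$
a contradiction. So $d=d'$.
\end{proof}

\subsection{Games as packings}

We will not police Player Two at all. So we need a hard problem in which only one side has to follow complicated rules.

A string $d\in\{0,1,2\}^m$ names the subcube $S_d\subseteq\{0,1\}^m$ with centre $d/2$. That is, coordinate $k$ is $0$ if $d_k=0$, is free if $d_k=1$, and is $1$ if $d_k=2$. A \emph{packing} of a family $\FF$ of subcubes is a function $\omega\geq0$ on $\FF$ such that every point $u$ has load $\sum_{S\ni u}\omega(S)\leq1$. A \emph{cover} is a function $\tau\geq0$ on points with $\sum_{u\in S}\tau(u)\geq1$ for every $S\in\FF$. By duality, the largest total of a packing equals the smallest total of a cover. Call this number $\nu(\FF)$.

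\begin{lemma}\label{lem:pack}
Let $G$ be a circuit game with $n\geq1$ variables for each player. One can compute in polynomial time a circuit recognising the names of a family $\FF$ of subcubes of $\{0,1\}^{3n+1}$, none of which contains the origin, such that
$$\nu(\FF)=4^n+1+\val(G).$$
\end{lemma}
\begin{proof}
Write the pure strategies of the two players as $a,b\in\{0,1\}^n$. Let $\hat a\in\{0,1\}^{2n}$ be $a$ followed by its complement, and let $I_a$ be the subcube of strings that are coordinatewise at least $\hat a$. Then $I_a$ contains $\mathbf1$, but contains neither $\mathbf0$ nor $\hat c$ for any $c\neq a$. The family consists of:
\begin{align*}
\Top&=\{1\}\times\{\mathbf1\}\times\{0,1\}^n,\\
\Row_a&=\{0\}\times I_a\times\{0,1\}^n&&\text{for every }a,\\
\Link_{ab}&=\{0,1\}\times\{\hat a\}\times\{b\}&&\text{if $a$ loses to $b$},\\
\Loss_{ab}&=\{1\}\times I_a\times\{b\}&&\text{if $a$ loses to $b$},\\
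\Win_{ab}&=\{(1,\hat a,b)\}&&\text{if $a$ beats $b$}.
\end{align*}
Membership can be tested with one evaluation of the goal of $G$. Let $v=\val(G)$, and let $p,q$ be optimal strategies for Players One and Two.

For a packing, give $v$ to $\Top$, $p(a)$ to $\Row_a$ and to $\Loss_{ab}$, $1-p(a)$ to $\Link_{ab}$, and $1$ to $\Win_{ab}$. The total is $4^n+1+v$. The point $(0,\hat a,b)$ lies only in $\Row_a$ and possibly $\Link_{ab}$. The point $(1,\hat a,b)$ lies only in $\Win_{ab}$, or only in $\Link_{ab}$ and $\Loss_{ab}$. So these points have load at most $1$. If $w$ is not of the form $\hat a$, the load of $(0,w,b)$ is at most $\sum_ap(a)=1$, and the load of $(1,w,b)$ is at most
$$v+\sum_{a\text{ loses to }b}p(a)\leq1.$$

For a cover, put $v$ on $(0,\mathbf1,\mathbf0)$ and $q(b)$ on each $(1,\mathbf1,b)$. If $a$ beats $b$, put $1$ on $(1,\hat a,b)$. If $a$ loses to $b$, put $q(b)$ on $(0,\hat a,b)$ and $1-q(b)$ on $(1,\hat a,b)$. The total is again $4^n+1+v$. The subcube $\Row_a$ receives
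$$v+\sum_{b:\ a\text{ loses to }b}q(b)\geq1,$$
and every other member of $\FF$ receives exactly $1$.
\end{proof}

\subsection{Leaving room for error}\label{sec:gap}

With binary connectives, Lemma~\ref{lem:translate} preserves only polynomially many bits of the value. Hardness of the exact problem is therefore not enough for us, and we need a version with a gap. We derive one from the following.

\begin{theorem}[Feige and Kilian \cite{FK}]\label{thm:fk}
For every language $L\in\mathrm{EXP}$ there is a probabilistic polynomial time referee, who has private coins and exchanges messages with two players over private channels for polynomially many rounds, with the following property. If $w\in L$, Player One has a strategy that makes the referee accept $w$ with probability at least $2/3$ against every strategy of Player Two. If $w\notin L$, Player Two has a strategy that holds this probability to at most $1/3$ against every strategy of Player One.
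\end{theorem}

The derivation uses the sequence form of Koller, Megiddo and von Stengel \cite{KMS}, with its constraints replaced by penalties in the manner of Gutoski and Wu \cite{GW}.

\begin{lemma}\label{lem:gap}
Let $L\in\mathrm{EXP}$. Given $w$, one can compute in polynomial time a circuit game $G$ and rationals $v_0$ and $\xi>0$ such that $\val(G)\geq v_0+\xi$ if $w\in L$, and $\val(G)\leq v_0-\xi$ if $w\notin L$.
\end{lemma}
\begin{proof}
Take the referee of Theorem~\ref{thm:fk}. By splitting messages into bits and inserting dummy bits, we may assume that there are $n$ rounds, in each of which the referee sends one question bit to each player and receives one answer bit from each. A \emph{view} is a string in $\{0,1\}^{2n}$ listing one player's questions and answers in order. For views $x,y$ and referee's coins $r$, let $W(x,y,r)=1$ if the referee, given the answers in $x$ and $y$, asks exactly the questions in $x$ and $y$ and accepts. Otherwise let $W=0$.

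For a distribution $\mu$ on views, write $\mu(\pi)$ for the probability of the prefix $\pi$, and let
$$\Delta(\mu)=\max_\pi|\mu(\pi0)-\mu(\pi1)|,$$
where $\pi$ ranges over the strings of even length less than $2n$. Call $\mu$ \emph{fair} if $\Delta(\mu)=0$. The fair distributions are exactly those obtained by putting uniformly random questions to a strategy. Random questions to both players agree with the referee's with probability $4^{-n}$. So if $x$ and $y$ are independent with fair distributions, $\EE W$ is $4^{-n}$ times the acceptance probability under the corresponding strategies.

Every $\mu$ is within total variation distance $4^n\Delta(\mu)$ of a fair distribution. To see this, keep the conditional probabilities of the answers, choosing them arbitrarily where undefined, and make the questions uniform. If the two distributions are coupled bit by bit, they first diverge immediately after $\pi$ with probability at most $|\mu(\pi0)-\mu(\pi1)|/2$, and there are fewer than $4^n$ choices of $\pi$.

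A \emph{challenge} is a pair $c=(\pi,e)$, with $\pi$ as above and $e$ a bit. Let $\Score(c,x)$ be $1$ if $x$ begins with $\pi e$, $-1$ if it begins with $\pi$ but not with $\pi e$, and $0$ otherwise. The best challenge to $\mu$ has expected score $\Delta(\mu)$. Consider the game in which Player One chooses $(x,c_1)$, Player Two chooses $(y,c_2)$, $r$ is random, and the payoff is
$$H=\Score(c_1,y)-\Score(c_2,x)+4^{-n}W(x,y,r).$$

Let $w\in L$, and fix a mixed strategy of Player Two in which $y$ has distribution $\mu$. Player One replies with the best challenge to $\mu$, and draws $x$ from the fair distribution of his strategy in Theorem~\ref{thm:fk}. Every challenge to $x$ has expected score $0$, so he gets at least
$$\Delta(\mu)+4^{-n}\big(\tfrac23\,4^{-n}-4^n\Delta(\mu)\big)=\tfrac23\,16^{-n}.$$
By the minimax theorem the value is at least $\frac2316^{-n}$. If $w\notin L$, the symmetric argument shows that it is at most $\frac1316^{-n}$.

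To obtain $G$, draw a uniform integer $0\leq i<8\cdot4^n$, and let Player One win just if $i<4^n(H+4)$. This has probability $(H+4)/8$. The bits of $i$ and $r$ are generated by matching pennies, as in Lemma~\ref{lem:translate}. We can then take $v_0=\frac12+\frac1{16}16^{-n}$ and $\xi=\frac1{48}16^{-n}$.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
{\sc Read-once DValue} is EXP-complete under polynomial time many-one reductions, even for $v=1/2$.

Moreover, given a circuit game $G$ and rationals $v_0$ and $\eta>0$, one can compute in polynomial time a read-once game $G'$ and a rational $\kappa>0$ such that
\begin{equation}\label{eq:sim}
\left|\frac{2\val(G')-1}{\kappa}-\big(\val(G)-v_0\big)\right|\leq\eta.
\end{equation}
If the goal of $G'$ may also use ternary majority, the left side can be made $0$.
\end{theorem}
\begin{proof}
The problem is in EXP because the value is the optimum of a linear program of exponential size. Hardness follows from \eqref{eq:sim}: take $G,v_0,\xi$ from Lemma~\ref{lem:gap} and $\eta=\xi/2$. Then $\val(G')>1/2$ if $w\in L$, and $\val(G')<1/2$ otherwise.

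We turn to \eqref{eq:sim}. Pad $G$ so that each player has $n\geq1$ variables, let $m=3n+1$, let $\FF$ be the family of Lemma~\ref{lem:pack}, and write $\nu=\nu(\FF)$. We will construct in polynomial time a term $f$ and a rational $\delta>0$ with
\begin{equation}\label{eq:target}
\val(f)=1+\delta\nu.
\end{equation}
This suffices, for then the term $\delta^{-1}(f-1)-(4^n+1+v_0)$ has value $\val(G)-v_0$, and we can apply Lemma~\ref{lem:translate} to it.

The plan is that a mixed strategy of Player One should be a packing, and a mixed strategy of Player Two a cover.

\medskip\noindent\emph{The moves.}
Player One will name a subcube $S_d$ together with bits $g=(g_0,\dots,g_m)$. Let $\Lambda$ consist of two kinds of pairs $(d,g)$:
\begin{itemize}
\item A \emph{claim} on $S_d$. Here $S_d\in\FF$, and $g_j=1$ just if $j$ is the codimension of $S_d$.
\item A \emph{filler} at a point $u$. Here $S_d=\{u\}$ and $g=\mathbf0$.
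\end{itemize}
Apply Lemma~\ref{lem:legal} to obtain $\rho_0,\dots,\rho_N$ and $X(d,z)$, where $z$ begins with $g$. Call $(d,z)$ \emph{legal} if $X(d,z)=1$. Every legal move is a claim or a filler, and every claim or filler can be made legally.

Let $D$ be the product of $\prod_{k\leq m}8^k$ and of the numerators and denominators of all the $\rho_i$. Each $\rho_i$, and each value of $X$, is a ratio of two positive integers no greater than $D$. So it is at most $D$, and either equals $1$ or differs from $1$ by at least $1/D$. Put
$$\eps=\frac1{3D^4},\qquad\delta=\Big(\frac{\eps h_m}8\Big)^m.$$
These numbers have polynomial length.

Claims will earn a small bonus. Let $c_i=(1-\delta2^j)^{-1}$ if $z_i$ is the bit $g_j$, and $c_i=1$ for the other bits of $z$. Write $c(z)=\prod_ic_i^{z_i}$. Since $\sum_j\delta2^j\leq\eps/16$ and $\sum_k2\eps h_k\leq2\eps/7$, we have for every $z$
\begin{equation}\label{eq:small}
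c(z)\prod_{k=1}^m(1+2\eps h_k)\leq\Big(1-\frac\eps{16}-\frac{2\eps}7\Big)^{-1}\leq1+\eps.
\end{equation}

\medskip\noindent\emph{The term.}
With fresh variables in every factor, let
\begin{equation}\label{eq:term}
f=(2\rho_0s+\rho_0^2t)\ \prod_{i=1}^N\Bit(\rho_ic_i,\rho_i^2)\ \prod_{k=1}^m\Digit(h_k,\eps).
\end{equation}
The hypothesis of Lemma~\ref{lem:bit} holds. If $\rho_i\geq1$ then $\rho_ic_i\geq1$, and if $\rho_i<1$ then $\rho_ic_i\leq(1-1/D)(1+\eps)\leq1$.

The ordinary choices in $f$ are $(d,z)$ for Player One and $y\in\{-1,1\}^m$ for Player Two. By Lemma~\ref{lem:signs}, $\val(f)$ is the value of $U-V$, where
$$U=2X(d,z)\,c(z)\prod_{k=1}^m(1+\eps h_kd_ky_k),\qquad V=X(d,z)^2\prod_{k=1}^m(1+\eps h_ky_k).$$

\medskip\noindent\emph{The payoffs.}
By \eqref{eq:small} we have $U\leq2X(1+\eps)$, and also $V\geq X^2(1-\eps)$. So an illegal move earns, against any $y$, at most
\begin{equation}\label{eq:illegal}
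1-(X-1)^2+\eps(2X+X^2)\leq1-D^{-2}+3\eps D^2=1.
\end{equation}

For the legal moves, associate with each point $u\in\{0,1\}^m$ the function
$$K_u(y)=\prod_{k=1}^m(1+2\eps h_ku_ky_k).$$
Note that $K_{\mathbf0}=1$. Write $K_S$ for the average of $K_u$ over a subcube $S$, and $\bar K$ for its average over the whole cube. The coordinates of a uniform point of $S_d$ are independent with means $d_k/2$, so
$$K_{S_d}(y)=\prod_k(1+\eps h_kd_ky_k),\qquad\bar K(y)=\prod_k(1+\eps h_ky_k).$$
Hence
\begin{equation}\label{eq:payoff}
U-V=\begin{cases}
\dfrac{2K_S}{1-\delta2^j}-\bar K&\text{for a claim on $S$ of codimension $j$,}\\[2ex]
2K_u-\bar K&\text{for a filler at $u$.}
\end{cases}
\end{equation}

\medskip\noindent\emph{Player One gets at least $1+\delta\nu$.}
Let $\omega$ be a packing of total $\nu$, and let $e(u)=1-\sum_{S\ni u}\omega(S)\geq0$ be the room it leaves at $u$. Writing $j(S)$ for codimension and averaging over $u$,
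$$\sum_{S\in\FF}\omega(S)2^{-j(S)}+2^{-m}\sum_ue(u)=1.$$
Player One plays:
\begin{itemize}
\item a claim on $S$ with probability $\frac12\omega(S)(2^{-j(S)}-\delta)$, for each $S\in\FF$;
\item a filler at $u$ with probability $\frac122^{-m}e(u)$, for each $u$;
\item a filler at the origin with a further probability $\frac12(1+\delta\nu)$.
\end{itemize}
These numbers are non-negative, and the first two items add up to $\frac12(1-\delta\nu)$, so this is a mixed strategy. By \eqref{eq:payoff}, its payoff as a function of $y$ is
$$\sum_{S\in\FF}\omega(S)2^{-j(S)}K_S+2^{-m}\sum_ue(u)K_u+(1+\delta\nu)K_{\mathbf0}-\bar K.$$
As $2^{-j(S)}K_S=2^{-m}\sum_{u\in S}K_u$, the two sums together give every $K_u$ the coefficient $2^{-m}$, and so cancel $\bar K$. The payoff is $1+\delta\nu$ for every $y$.

\medskip\noindent\emph{Player Two pays at most $1+\delta\nu$.}
Let $\tau$ be a cover of total $\nu$. By minimality $\tau\leq1$ everywhere, and $\tau(\mathbf0)=0$ because no member of $\FF$ contains the origin. Expand the following function on $\{0,1\}^m$ as a multilinear polynomial:
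$$\psi(u)=1-\delta2^m\tau(u)=\sum_{T\subseteq\{1,\dots,m\}}\psi_T\prod_{k\in T}u_k.$$
Then $\psi_\emptyset=1$, and by inclusion-exclusion $|\psi_T|\leq\delta4^m$ for $T\neq\emptyset$. Player Two plays $y$ with probability
$$Q(y)=2^{-m}\sum_T\psi_T\prod_{k\in T}\frac{y_k}{2\eps h_k}.$$
The summands with $T\neq\emptyset$ have total absolute value at most $2^m\cdot\delta4^m\cdot(\eps h_m)^{-m}=1$, so $Q\geq0$. Each of them has mean $0$ over uniform $y$, so $\sum_yQ(y)=1$. By the orthogonality of the monomials in $y$,
$$\sum_yQ(y)K_u(y)=\sum_T\psi_T\prod_{k\in T}u_k=\psi(u).$$

So under $Q$ the expectation of each $K_u$ is at most $1$, and that of $\bar K$ is $1-\delta\nu$. If $S\in\FF$ has codimension $j$, the expectation of $K_S$ is
$$1-\delta2^j\sum_{u\in S}\tau(u)\leq1-\delta2^j.$$
By \eqref{eq:payoff}, every legal move earns at most $2-(1-\delta\nu)=1+\delta\nu$ against $Q$. By \eqref{eq:illegal}, every illegal move earns at most $1$. This proves \eqref{eq:target}, and with it the theorem.
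\end{proof}

A binary connective that depends on both its arguments is, up to negating the inputs and the output, either $\wedge$ or $\lra$. Together with Proposition~\ref{prop:easy}, the theorem therefore settles every choice of such connectives in the presence of negation.

\begin{corollary}
Let $B$ be a set of binary connectives, each depending on both arguments. For goals over $B\cup\{\neg\}$, {\sc Read-once DValue} is EXP-complete if $B$ has a connective of each of the two kinds, and is in P otherwise.
\end{corollary}

The construction also says something about matrix games. For non-negative matrices $\val(A\otimes B)=\val(A)\val(B)$, since either player can guarantee this by playing the factors independently. Negative entries change the situation completely.

\begin{corollary}\label{cor:kron}
Given rational $6\times4$ matrices $A_1,\dots,A_r$, with entries of either sign, and a rational $v$, it is EXP-complete to decide whether $\val(A_1\otimes\dots\otimes A_r)\geq v$.
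\end{corollary}
\begin{proof}
Membership is again by linear programming. For hardness, start from $G$ and $v_0$ of Lemma~\ref{lem:gap}. Let $U_i,V_i$ be the readings of the $i$th factor of \eqref{eq:term}, and let $A_i$ be the matrix of the payoff $s_iU_i+t_iV_i$. In it Player One chooses a sign and at most one bit or digit, and Player Two chooses a sign and at most one $y_k$. After repeating rows and columns if necessary, $A_i$ is $6\times4$.

The Kronecker product is the matrix of $\prod_i(s_iU_i+t_iV_i)$, a signed expression with the same readings as $f$. By Lemma~\ref{lem:signs} and \eqref{eq:target} its value is $1+\delta(4^n+1+\val(G))$, with $n$ and $\delta$ as in the proof of Theorem~\ref{thm:main}. Take $v=1+\delta(4^n+1+v_0)$.
\end{proof}

Scale each $A_i$ so that its entries lie in $[-1,1]$, and read it as the bias of a small game of chance. The corollary then concerns $r$ unrelated games played side by side, where Player One wins overall if he loses an even number of them.

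\section{Future directions}

With binary connectives our simulation is accurate to polynomially many bits, and we make it exact only by adding majority. We do not know whether an exact simulation is possible with $\neg,\wedge,\vee,\lra$ alone.

The hard instances have values exponentially close to $1/2$. By \cite{FIKU}, an inverse polynomial margin is out of reach unless $\mathrm{EXP}=S_2^p$. It remains open whether the value of a read-once game can be approximated to constant additive error in polynomial time.

Finally, we have no reason to think that $6\times4$ is the smallest size for which Corollary~\ref{cor:kron} holds. The case of $2\times2$ factors, where each player has a single variable in each subgame, leaves no room for both a sign and an ordinary choice, and would need a different argument.

\end{document}
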